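\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem*{Assumption}{Assumption}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\safe}{\mu_{\rm safe}}
\newcommand{\shred}{\mu_{\rm shred}}

\title{Efficient robust estimation algorithms do need to know\\ the corruption level.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outliers do not come counted.
For estimation in a metric this is statistically harmless: an estimator that needs a bound on the corruption level can be matched, up to constants, by one that needs none.
This note shows that computationally it can be fatal.
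It constructs a class of distributions that a polynomial-time algorithm learns to the optimal total-variation distance $\cO(\beta)$ when given any bound $\beta$.
Yet under any of several standard cryptographic assumptions, every polynomial-time algorithm that has no bound and is accurate on clean data is driven to distance $1-o(1)$ by a vanishing fraction of outliers.
This holds even if the algorithm may output an arbitrary sampling circuit.
Up to a constant factor, no efficient strategy succeeds more often than guessing the corruption level at random.
A hardness assumption is necessary, and for proper learners such a separation exists exactly when statistical zero knowledge has no polynomial-size circuits.
\end{abstract}

\section{Motivation}

Robust estimators learn from samples of which some fraction $\alpha$ is corrupt.
In Huber's model~\cite{Huber64} the samples come from an \emph{$\alpha$-contamination} $(1-\alpha)P+\alpha N$ of the target distribution $P$, where $N$ is arbitrary.
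In stronger models an adversary inspects genuine samples and replaces an $\alpha$ fraction of them.
Since~\cite{DKKLMS16,LRV16}, a central goal has been to withstand such corruption in polynomial time.
A typical algorithm is handed a bound $\beta\ge\alpha$ and guarantees an error $f(\beta)$ that grows with $\beta$.

Jain, Orlitsky, and Ravindrakumar~\cite{JOR22} showed that when $f$ is known and error is measured in a metric, the bound is unnecessary.
Their method, a relative of Lepski's~\cite{Lepski91}, has two steps.
It runs the algorithm on a geometric grid of $\beta$'s, and then uses the distances among the outputs to select one that is essentially as accurate as if $\alpha$ were known.
The result is now used to pass between known and unknown corruption levels, for example in~\cite{BBKL23}.

In other settings, not knowing $\alpha$ has a cost.
Examples include mean estimation with unknown variance~\cite{JOR22}, pointwise density estimation in expected loss~\cite{LiuGao19}, and confidence sets~\cite{LuoGao24,DGKL26}.
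There a cost remains even with unlimited computation.
Many computational barriers are known as well, but they remain when $\alpha$ is known~\cite{DKS17} or even zero~\cite{KMRRSS94,RV26}.
This leaves a basic question.
If an estimation problem can be solved optimally and efficiently at every known corruption level, can it be solved efficiently at an unknown one?

By~\cite{JOR22} the answer is yes whenever distances are easy to compute.
That covers Euclidean distance, and total-variation (TV) distance between distributions that can be both sampled and evaluated.
But in the generator model of distribution learning~\cite{KMRRSS94}, as in much of generative modeling, the estimate is just a program that produces samples.
Approximating the TV distance between two such programs is believed to be hard~\cite{SV03}.
This obstructs the selection step, but it does not settle the question, because a learner need not select.
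It could mix its candidates, repair one using another, or assemble a new program from the data.

This note shows that no such approach works in general.
We construct one class of distributions that is efficiently learnable to the optimal TV distance $\cO(\beta)+\epsilon$ given any bound $\beta$, and hence learnable to $\cO(\alpha+\epsilon)$ in exponential time given none.
Under a worst-case assumption implied by each of quadratic residuosity, decisional Diffie--Hellman, and learning with errors, we prove two lower bounds for all efficient learners.

First, a learner with error $\epsilon$ on clean data has error close to 1 at corruption levels $\epsilon\ll\alpha\ll1$.
Second, to reach error $C\alpha+\epsilon$, a learner must output $\Omega(\log(1/\epsilon)/\log C)$ candidates, which is the size of the geometric grid.
The first step of~\cite{JOR22} is therefore all that can be done efficiently in general.
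To our knowledge, this is the first separation between efficient robust and efficient agnostic distribution learning.

Section~\ref{sec:puzzle} isolates the difficulty in a puzzle and shows that it cannot be solved efficiently.
Section~\ref{sec:app} turns the puzzle into a distribution class and proves the upper and lower bounds.
Section~\ref{sec:ext} shows that a hardness assumption is needed and discusses the scope of the results.

\section{Safes and shredders}\label{sec:puzzle}

A company sells safes and shredders that look alike.
A bit dropped into a safe can be retrieved with its key, while a bit dropped into a shredder is gone.
An office building is furnished with cabinets of both.
On its \emph{active} floors the staff deposit only 1's, and all cabinets but one are made of shredders.
On the other floors they deposit only 0's, and all cabinets are made of safes.
An inspector watches many deposits and is shown one cabinet of safes on each floor.
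She may prepare deposits for these cabinets by any means short of copying, and have them read back to her.
Can she tell which floors are active?

Before showing that she cannot, we explain the connection to robustness.
A learner that imitates the staff must decide which bit to deposit on each floor, and rare samples will announce that a floor is active.
Ignoring a genuine announcement is a small mistake, since nearly everything on that floor is shredded, but an accurate learner cannot afford it.
Obeying a forged announcement is a catastrophic mistake, since everything on that floor is kept.
A bound on the corruption level tells the learner which announcements are too frequent to be forged.
Without one, it must solve the puzzle.

We now make the puzzle precise.
Throughout, $d$ is TV distance, $\log$ is base 2, $\lambda$ is a sufficiently large size parameter, polynomials are in $\lambda$, and $\eta:=\lambda^{-\log\lambda}$.
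A \emph{sampler} is a Boolean circuit fed with independent fair bits, and we identify it with its output distribution.
Circuit size counts inputs, gates, and outputs.

A \emph{box} is a pair $(E_0,E_1)$ of samplers of size at most $\lambda$ and equal output length.
It is a \emph{shredder} if $d(E_0,E_1)\le\eta$.
It is a \emph{safe} if some circuit $D$ of size at most $\lambda$ satisfies $\Pr_{y\sim E_v}[D(y)\ne v]\le\eta$ for both $v\in\{0,1\}$.
For each safe we fix one such $D$, its \emph{key}.

\begin{Assumption}
No polynomial-size circuit family, given the description of a box, accepts all safes and rejects all shredders for all large $\lambda$.
\end{Assumption}

This is a worst-case form of \emph{lossy encryption}~\cite{PVW08,BHY09}.
For example, in the scheme of~\cite{GM84}, $E_v$ outputs $z^vr^2\bmod M$ for a random $r$, where $M$ is a product of two large primes and $z$ has Jacobi symbol 1.
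If $z$ is a square the box is a shredder, and otherwise it is a safe whose key uses a factor of $M$.
Hence the assumption holds if quadratic residuosity is hard for polynomial-size circuits.
By~\cite{PVW08,BHY09} it likewise follows from decisional Diffie--Hellman and from learning with errors.
We adopt it until the end of Section~\ref{sec:app}.

A standard minimax argument, as in~\cite{Imp95}, turns worst-case hardness into hard distributions.

\begin{Lemma}\label{lem:minimax}
For every polynomial $s$ and infinitely many $\lambda$, there are distributions $\safe$ over safes and $\shred$ over shredders under which the acceptance probabilities of any circuit of size at most $s$ differ by at most $1/s$.
\end{Lemma}
\begin{proof}
Suppose not.
Then for all large $\lambda$ and any two such distributions, some circuit of size at most $s+1$ accepts the safes with probability at least $1/s$ higher than the shredders.
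By the minimax theorem, some random circuit $A$ of that size satisfies $\EE A(x)-\EE A(y)\ge1/s$ for every safe $x$ and shredder $y$.
There are $2^{{\rm poly}(\lambda)}$ boxes, so by Hoeffding's inequality and the union bound, some average of polynomially many draws of $A$ is within $1/(3s)$ of $\EE A$ on every box.
Thresholding this average separates all safes from all shredders, contradicting the assumption.
\end{proof}

A single box may be malleable: the inspector could alter a deposit she has seen, keep its content, and have it read.
Cabinets prevent this.
They follow the tag-based approach to non-malleability of~\cite{DDN00}, in the cover-free form used in~\cite{CHH07}.

Let $\FF$ be the field whose size $p$ is the power of two in $[\lambda^3,2\lambda^3)$.
A \emph{cabinet} is an array of boxes $E^{a,z}$ indexed by $a,z\in\FF$.
To \emph{deposit} a bit $v$, draw a uniform polynomial $t$ over $\FF$ of degree less than $\lambda$, called the \emph{tag}, draw uniform bits $(v_a)_{a\in\FF}$ with parity $v$, and output
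\[
\bigl(t,(y_a)_{a\in\FF}\bigr),\qquad\text{where independently } y_a\sim E^{a,t(a)}_{v_a}.
\]
Changing $v$ amounts to flipping any single $v_a$.
Hence if all the boxes are shredders, deposits of 0 and 1 are within distance $\eta$.
If all are safes, we \emph{read} any string $(t,(y_a))$ by applying the key of box $(a,t(a))$ to each $y_a$ and taking the parity.
A deposit is misread with probability at most $p\eta$.

A \emph{building} $b$ has $K:=\lfloor\log\lambda\rfloor$ floors, with $2^i$ cabinets on floor $i$.
Given a set $S\subseteq\{1,\ldots,K\}$ of active floors, a \emph{report} lists, independently for each floor $i$, the index of a uniformly chosen cabinet and a deposit in it.
The deposited bit is 1 if $i\in S$ and 0 otherwise.
Buildings and reports have polynomial length.

\emph{Experiment $S$} first \emph{marks} one uniformly and independently chosen cabinet on each floor.
It then draws all boxes independently, from $\shred$ in the unmarked cabinets of active floors, and from $\safe$ everywhere else.
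The inspector receives the building, the marks, and $n$ independent reports.
A tag is \emph{fresh} for floor $i$ if none of these reports used it on that floor.
In a single round, the inspector submits up to $\lambda^2$ strings with fresh tags for each floor, and is told how they read in that floor's marked cabinet.
She then accepts or rejects.
She has \emph{size} $T$ if $n\le T$ and her two stages are randomized circuits of total size at most $T$.

\begin{Lemma}\label{lem:puzzle}
For every polynomial $T$ and infinitely many $\lambda$, there are $\safe$ and $\shred$ such that the acceptance probabilities of any size-$T$ inspector in any two experiments differ by at most $1/T$.
\end{Lemma}
\begin{proof}
Apply Lemma~\ref{lem:minimax} with a polynomial $s$ that is large enough in terms of $T$.
We repeatedly use the following observation.
\begin{itemize}
\item[$(*)$] If an event is decided by running the experiment without the key of a certain box, then drawing that box from $\shred$ instead of $\safe$ changes the event's probability by at most $1/s$.
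\end{itemize}
Indeed, fix the marks, all other boxes and their keys, and all coins.
What remains is a circuit whose input is the one box.
Since keys have size at most $\lambda$, the circuit's size is bounded by a polynomial determined by $T$, which we take $s$ to exceed.

It suffices to show that for $i\notin S$, the acceptance probabilities in experiments $S$ and $S\cup\{i\}$ differ by at most $1/(KT)$.
We pass from the first to the second in three steps, all on floor $i$.

First replace the boxes of the unmarked cabinets by shredders, one at a time.
Their keys are never used, so by $(*)$ the probability changes by at most $\lambda p^2/s$.
Next, let all deposits in these cabinets contain 1 instead of 0.
This changes the probability by at most $n\eta$.

Finally, one report at a time, let a deposit in the marked cabinet contain 1 instead of 0.
Consider two consecutive hybrids, and condition on the floor-$i$ tag $t$ of the report in which they differ.
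Each tag submitted for floor $i$ is fresh, hence agrees with $t$ on fewer than $\lambda$ points.
At most $\lambda^2$ tags are submitted and $p\ge\lambda^3$, so at some point of $\FF$ all of them differ from $t$.
Let $a^*$ be the first such point in a fixed order, and let $W_a$ be the event that $a^*=a$ and the inspector accepts.

The event $W_a$ can be decided without the key of box $(a,t(a))$ of the marked cabinet: once the strings are submitted, stop if $a^*\ne a$, and otherwise read them with the other keys.
By $(*)$, making this box a shredder changes $\Pr[W_a]$ by at most $1/s$ in each hybrid.
After that change the two hybrids are within distance $\eta$, since they can be coupled to differ only in the bit $v_a$ that the report feeds to the shredder.
Summing over $a$, their acceptance probabilities differ by at most $p(2/s+\eta)$.

The total change is at most $\lambda p^2/s+n\eta+np(2/s+\eta)$, which is below $1/(KT)$ for a large enough polynomial $s$ and large $\lambda$.
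\end{proof}

\section{Robustness implications}\label{sec:app}

We now add the announcements.
Let $w_i:=2^{-i-1}$ and $w(S):=\sum_{i\in S}w_i<1/2$.
For a building $b$ and sets of floors $S\subseteq I$, let $Q_{b,S,I}$ be the following distribution.
For each $i\in I$, with probability $w_i$ it outputs the \emph{announcement} $(b,i)$.
With the remaining probability it outputs $b$ together with a report for the active set $S$.
Let $P_{b,S}:=Q_{b,S,S}$, the case where all announcements are truthful, and define
\[
\cP:=\{P_{b,S}:\text{ on each floor in $S$, all cabinets but at most one consist only of shredders}\}.
\]
Every member of $\cP$ has a polynomial-size sampler that is easily computed from $(b,S)$.

The class has two useful properties.
Comparing the weights of reports and announcements shows that
\begin{equation}\label{eq:huber}
Q_{b,S,I}\text{ is an $\alpha$-contamination of }P_{b,S}\text{ for }\alpha=\frac{w(I\setminus S)}{1-w(S)}\le2w(I\setminus S).
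\end{equation}
Next, let $P_{b,S}\in\cP$ and remove a floor $i$ from $S$.
The result is still in $\cP$.
The removal moves announcement mass $w_i$, and changes the distribution of a report by at most $2^{-i}+\eta\le3w_i$.
Hence
\begin{equation}\label{eq:close}
d(P_{b,S},P_{b,S'})\le4w(S\setminus S')\qquad\text{for all }S'\subseteq S.
\end{equation}

Given a bound on the corruption level, $\cP$ can be learned by counting, even in the stronger corruption models.

\begin{Theorem}\label{thm:known}
Let $P\in\cP$, $\epsilon,\delta\in(0,1)$, and $n\ge64\ln(4/\delta)/\epsilon$.
Suppose that $n$ samples are drawn from a distribution within distance $\beta$ of $P$, or are drawn from $P$ and an adversary replaces at most $\beta n$ of them.
A polynomial-time algorithm that is given $\beta$ outputs, with probability at least $1-\delta$, a member of $\cP$ within distance $64\beta+\epsilon$ of $P$.
\end{Theorem}
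\begin{proof}
Let $P=P_{b,S}$ and $m:=2\beta n+\ln(2/\delta)$.
In the first model, the samples can be coupled with genuine ones so that the number $Z$ of replaced samples is binomial with mean at most $\beta n$, hence $\EE e^Z\le e^{2\beta n}$.
In either model, therefore, at most $m$ samples are replaced with probability at least $1-\delta/2$.
We may assume $m<n/2$, as otherwise $64\beta+\epsilon\ge32m/n>1$.

The algorithm finds $b$ by majority, lets $S'$ be the set of floors announced more than $m$ times, and outputs $P_{b,S'}$.
If at most $m$ samples are replaced, then $b$ is correct and $S'\subseteq S$.

Let $\tau:=8\beta+\epsilon/8$, so that $n\tau/2\ge2m$ and $e^{-n\tau/8}\le\delta/4$.
By the Chernoff bound, a floor $i\in S$ with $w_i\ge\tau$ has more than $2m$ genuine announcements except with probability $e^{-nw_i/8}$.
The $w_i$ are distinct powers of two, so these probabilities sum to at most $\sum_{j\ge0}(\delta/4)^{2^j}\le\delta/2$.
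Hence with probability at least $1-\delta$, $S'$ omits only floors with $w_i<\tau$.
Then $w(S\setminus S')<2\tau$, and by~\eqref{eq:close} the error is at most $8\tau=64\beta+\epsilon$.
\end{proof}

The linear dependence on $\beta$ is optimal.
For $\beta\in[1/\lambda,1/4]$ there is a floor $i$ with $\beta/2<w_i\le\beta$.
If every box of $b$ has $E_0=E_1$, then $P_{b,\{i\}}$ is both a member of $\cP$ and a $w_i$-contamination of $P_{b,\emptyset}$, at distance $w_i$ from it.
No estimate is within $\beta/4$ of both.

By~\cite{JOR22}, Theorem~\ref{thm:known} yields error $\cO(\alpha+\epsilon)$ without any bound, from essentially as many samples, if exponential time is allowed for computing distances.
We show next that polynomial time does not suffice.

A \emph{learner of size $T$} is a randomized circuit of size at most $T$ that maps $n\le T$ samples to the description of an arbitrary sampler $H$.
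This covers all polynomial-time algorithms, with any polynomial number of samples.
Given a set $I$ of floors, an inspector can run a learner.
She independently replaces each report by announcement $i$ with probability $w_i$ for every $i\in I$, attaches $b$, and hands the results to the learner.
In experiment $S\subseteq I$, the learner then sees independent samples from $Q_{b,S,I}$, a contamination of $P_{b,S}\in\cP$.
Let $\Delta:=d(H,P_{b,S})$ be its error, and let the \emph{view} consist of the building, the reports, the samples, and $H$.

The inspector cannot compute $\Delta$, but she can test what $H$ deposits in the marked cabinets.
Say that a sample \emph{hits} floor $i$ if it contains a report whose floor-$i$ entry names the marked cabinet, has a fresh tag, and reads 1.
One submitted string decides this.
Let
\[
h_i:=2^i\cdot\Pr_{x\sim H}[x\text{ hits floor }i],\qquad \nu:=p\eta+np^{-\lambda}=\lambda^{-\omega(1)}.
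\]
The next lemma shows that an accurate $H$ reveals which floors are active.

\begin{Lemma}\label{lem:hits}
In experiment $S\subseteq I$, for $i\in S$ we have $h_i\ge1-w(S)-2^i\Delta-\nu$, and for $i\notin S$ we have $\EE[h_i\mid{\rm view}]\le\Delta+\nu$.
\end{Lemma}
\begin{proof}
Let $i\in S$.
A new sample from $P_{b,S}$ contains a report naming the marked cabinet of floor $i$ with probability $(1-w(S))2^{-i}$.
Given this, its tag is fresh and it reads 1 except with probability $\nu$.
Under $H$, the probability of a hit is smaller by at most $\Delta$.

Let $i\notin S$.
All cabinets on floor $i$ are drawn alike, so the mark on this floor is uniform and independent of the view.
Averaging over the mark, $\EE[h_i\mid{\rm view}]$ is the probability that a sample from $H$ has a floor-$i$ entry with a fresh tag that reads 1 in whichever cabinet it names.
Under $P_{b,S}$ this probability is at most $p\eta$, so under $H$ it is at most $\Delta+\nu$.
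\end{proof}

Our main result is that for efficient learners, accuracy on clean data causes complete breakdown under slight corruption.

\begin{Theorem}\label{thm:main}
For every polynomial $T$ and infinitely many $\lambda$, the following holds for all $\alpha\in[1/\lambda,1/4]$ and $\epsilon,\delta\in(0,1)$.
Suppose that on clean samples from any member of $\cP$, a learner of size $T$ has error at most $\epsilon$ with probability at least $1-\delta$.
Then for some $P\in\cP$, contaminated at level at most $\alpha$ by copies of a single point, its expected error is at least
\[
1-\delta-\alpha-\frac\epsilon\alpha-\frac1\lambda .
\]
\end{Theorem}
\begin{proof}
Choose $i$ with $\alpha/2<w_i\le\alpha$, so that $2^i<1/\alpha\le\lambda$, and let $I=\{i\}$.
The inspector runs the learner, draws one sample from $H$, and accepts if it hits floor $i$.
Her acceptance probability is $2^{-i}\EE h_i$.
Her size is at most a polynomial $T'\ge\lambda^3$ determined by $T$, and we apply Lemma~\ref{lem:puzzle} to $T'$.

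In experiment $\{i\}$ the samples are clean, so by Lemma~\ref{lem:hits} and $h_i\ge0$,
\[
\EE h_i\ge(1-\delta)(1-w_i-2^i\epsilon-\nu)\ge1-\delta-\alpha-\epsilon/\alpha-\nu.
\]
In experiment $\emptyset$ they come from $P_{b,\emptyset}$ contaminated at level $w_i$ by the point $(b,i)$, and $\EE h_i\le\EE\Delta+\nu$.
By Lemma~\ref{lem:puzzle}, the two values of $\EE h_i$ differ by at most $2^i\lambda^{-3}\le\lambda^{-2}$.
Since $2\nu+\lambda^{-2}\le1/\lambda$, in experiment $\emptyset$ the claimed bound holds on average over $b$, hence for some $b$.
\end{proof}

For example, take $\epsilon=\delta=1/\lambda$ and $\alpha=1/\sqrt\lambda$.
A learner that is told whether the corruption level is 0 or at most $\alpha$ achieves error $1/\lambda$ in the first case and $\cO(1/\sqrt\lambda)$ in the second.
An efficient learner that is not told, and matches the first guarantee, has error $1-o(1)$ in the second.
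In particular, no algorithm running in time polynomial in $\lambda$, $1/\epsilon$, and $1/\delta$ learns $\cP$ agnostically, for any constant approximation factor.

The theorem also justifies the conservative practice of fixing a large $\beta$ in advance.
Let $\beta\in[1/\lambda,1/8]$.
If an efficient learner has expected error at most $1/2$ at all levels up to $\beta$, then on clean samples from some member of $\cP$ its error exceeds $\beta/8$ with probability above $1/8$.
Theorem~\ref{thm:known} already achieves this order of error.

A learner without a bound can still hedge by returning several candidates.
To reach error $C\alpha+\epsilon$, where $128\le C\le1/\epsilon$, run the algorithm of Theorem~\ref{thm:known} with accuracy $\epsilon/2$ for $\beta_j:=(\epsilon/128)(C/64)^j$, $j=0,1,\ldots$, until $\beta_j\ge1$.
The smallest $\beta_j\ge\alpha$ gives error at most $\max\{C\alpha,\epsilon/2\}+\epsilon/2$.
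The grid has $\cO(\log(1/\epsilon)/\log C)$ points, and a random one succeeds with probability $\Omega(\log C/\log(1/\epsilon))$.
The next theorem shows that both quantities are optimal up to constant factors.

\begin{Theorem}\label{thm:list}
For every polynomial $T$ and infinitely many $\lambda$, the following holds.
Let $C\ge2$ and $\epsilon\ge1/\lambda$, and suppose that
\[
k:=\left\lfloor\frac{\log(1/(16\epsilon))}{2\lceil\log(32C)\rceil}\right\rfloor\ge1.
\]
For every learner of size $T$ that outputs $\ell$ samplers, there are $P\in\cP$, a level $\alpha$, and an $\alpha$-contamination of $P$, on which the probability that some output is within distance $C\alpha+\epsilon$ of $P$ is at most $2\ell/k$.
\end{Theorem}
\begin{proof}
Let $H$ be one of the $\ell$ outputs, chosen uniformly.
It suffices to find an instance where $H$ succeeds with probability at most $2/k$.

Let $g:=\lceil\log(32C)\rceil\ge6$.
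For $r=1,\ldots,k$, let $i_r:=(k+r)g$ and $S_r:=\{i_1,\ldots,i_r\}$, and let $I:=S_k$.
By the choice of $k$, $\epsilon\le2^{-i_k}/16$, and in particular $i_k\le K$.
By~\eqref{eq:huber}, the corruption level in experiment $S_r$ satisfies $\alpha_r\le2\cdot2^{-i_r-g}\le2^{-i_r}/(16C)$.
Let $\sigma_r$ be the probability of \emph{success} in that experiment, namely of $\Delta\le C\alpha_r+\epsilon$.
Success is determined by the view, and implies $\Delta\le2^{-i_r}/8$.

The inspector runs the learner and draws $\lambda^2$ samples from $H$.
She calls a floor $i\in I$ \emph{lit} if at least $\lambda^22^{-i}/4$ of them hit it.
Her verdict $J$ is the largest $r$ such that $i_r$ is lit, or 0 if there is none.
She is the same in all $k$ experiments, and as before we apply Lemma~\ref{lem:puzzle} to a polynomial $T'\ge\lambda^3$ that bounds her size.

Consider experiment $S_r$ and condition on a successful view.
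By Lemma~\ref{lem:hits}, $h_{i_r}\ge1/2-1/8-\nu\ge1/3$.
For any marks, the number of hits on floor $i_r$ is thus binomial with mean at least $\lambda^22^{-i_r}/3\ge\lambda/3$, and by the Chernoff bound the floor is lit except with probability $e^{-\lambda/96}$.
By Lemma~\ref{lem:hits} and Markov's inequality, each higher floor in $I$ is lit with probability at most $4(\Delta+\nu)\le2^{-6k}/2+4\nu$.
Hence $J\ne r$ with conditional probability at most $e^{-\lambda/96}+k(2^{-6k}/2+4\nu)\le1/4$.

Writing $\Pr_r$ for probability in experiment $S_r$, Lemma~\ref{lem:puzzle} now gives
\[
\frac34\sum_{r=1}^k\sigma_r\le\sum_{r=1}^k{\Pr}_r[J=r]\le\sum_{r=1}^k\bigl({\Pr}_k[J=r]+\lambda^{-3}\bigr)\le\frac32 .
\]
Therefore $\sigma_r\le2/k$ for some $r$, and the same bound holds for some building in that experiment.
\end{proof}

A learner that receives $B$ bits of advice about the instance yields a list of $2^B$ candidates.
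Hence for a constant $C\ge128$ and constant success probability, efficient learners need $\log\log(1/\epsilon)-\cO(1)$ bits of advice of any kind.
Up to the additive constant, this is the number of bits that specify $\max\{\alpha,\epsilon\}$ to within a constant factor.

\section{Extensions and limitations}\label{sec:ext}

The lower bounds rest on an assumption, and some assumption of this type is unavoidable.
If keys may have unlimited size, separating safes from shredders becomes the statistical difference problem, which is complete for the class SZK of promise problems with statistical zero-knowledge proofs~\cite{SV03}.
If that problem is easy, then every efficient learner can shed its bound, at the cost of a square root.

\begin{Theorem}\label{thm:szk}
Suppose that SZK has polynomial-size circuits.
Let $\cB$ be a polynomial-size grid, $f\ge0$ a known non-decreasing function, and $1/\epsilon$ and $1/\delta$ polynomially bounded.
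Suppose that for some class of distributions, a polynomial-size learner given any $\beta\in\cB$ with $\beta\ge\alpha$ has error at most $f(\beta)+\epsilon$ with probability at least $1-\delta$.
Then for all $\alpha\le\max\cB$, one polynomial-size learner given no bound has error at most $4\sqrt{f(\alpha')+\epsilon}$ with probability at least $1-(|\cB|+1)\delta$, where $\alpha':=\min\{\beta\in\cB:\beta\ge\alpha\}$.
\end{Theorem}
\begin{proof}
Deciding whether a sampler's entropy is at least $j+1$ or at most $j-1$ is in SZK~\cite{GSV99}.
Applying this to $\cO(1/\epsilon)$ independent copies approximates entropies to within $\epsilon/2$.
We can therefore compute to within $\epsilon$, with total failure probability at most $\delta$, the Jensen--Shannon divergences
\[
{\rm JS}(H,H'):={\rm Ent}\Bigl(\frac{H+H'}2\Bigr)-\frac{{\rm Ent}(H)+{\rm Ent}(H')}2
\]
among the outputs $H_\beta$, $\beta\in\cB$.
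By Pinsker's inequality and~\cite{Lin91}, $d^2/2\le{\rm JS}\le d$.

Let $\phi:=f+\epsilon$.
Following~\cite{JOR22}, return $H_{\hat\beta}$ for the smallest $\hat\beta\in\cB$ such that the computed ${\rm JS}(H_{\hat\beta},H_\beta)$ is at most $3\phi(\beta)$ for all $\beta\ge\hat\beta$.
Suppose that all runs with $\beta\ge\alpha'$ succeed.
Then ${\rm JS}(H_{\alpha'},H_\beta)\le2\phi(\beta)$ for these $\beta$, so $\hat\beta\le\alpha'$.
Hence ${\rm JS}(H_{\hat\beta},H_{\alpha'})\le4\phi(\alpha')$, and the error is at most $\min\{1,\phi(\alpha')+\sqrt{8\phi(\alpha')}\}\le4\sqrt{\phi(\alpha')}$.
\end{proof}

The sufficient and the necessary conditions for our separation thus differ only in the size of the keys.
For \emph{proper} learners, which output the parameters of a member of the class, they coincide.
The learner in Theorem~\ref{thm:szk} is proper whenever the original one is.
Conversely, suppose that SZK has no polynomial-size circuits, and allow keys of any size.
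Lemma~\ref{lem:minimax} still holds, and so does Lemma~\ref{lem:puzzle} for inspectors who submit nothing.
In the proof of Theorem~\ref{thm:main}, let the inspector accept when the learner's output $(b',S')$ has $b'=b$ and $i\in S'$.
In experiment $\{i\}$, error below $w_i$ forces acceptance.
In experiment $\emptyset$, acceptance forces error at least $1-2p\eta$, as witnessed by the event that floor $i$ reads 0.
Hence the conclusion of Theorem~\ref{thm:szk} holds for proper learners if and only if SZK has polynomial-size circuits.

The separation does not depend on the strictness of TV distance.
Encode every sample with a binary code $\Phi$ whose efficient decoder $\Psi$ corrects a constant fraction $\rho$ of errors, and let $W$ be the Wasserstein distance for the normalized Hamming metric.
Then $W\le d$, and by Markov's inequality $d(\Psi(H),P)\le W(H,\Phi(P))/\rho$.
Theorems~\ref{thm:known}, \ref{thm:main}, and~\ref{thm:list} therefore hold for the encoded class in Wasserstein distance, with the errors in the lower bounds multiplied by $\rho$.

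Nor does it need complicated samplers.
Restrict $\cP$ to the quadratic-residuosity boxes.
The map from $b$, $S$, and the coins to a sample consists of selections, parities, and modular products, so it has logarithmic depth~\cite{BCH86}.
By~\cite{AIK06} it has a perfect randomized encoding in which each output bit depends on at most four input bits.
Samples convert efficiently and exactly in both directions, so the three theorems transfer, with the single contaminating point replaced by its encoding.
The separation thus holds for distributions whose every coordinate is a function of four fair bits.

Still, $\cP$ was built for the purpose.
It rules out a universal efficient technique, but says nothing against the applications in~\cite{JOR22}, where distances are easy to compute.
The natural candidates for the same phenomenon are latent-variable models with intractable likelihoods, and whether any standard one exhibits it remains open.

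\end{document}
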